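\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}[block]{\normalfont\centering}{\thesection.}{0.55em}{}
\titleformat{\subsection}[block]{\normalfont\itshape\centering}{\Alph{subsection}.}{0.55em}{}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em,itemsep=2pt}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\Pa}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\pb}{\bar p}
\newcommand{\zb}{\bar z}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
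\newcommand{\Gt}{\Gamma_{\mathrm{tot}}}
\newcommand{\Gn}{\Gamma_{\mathrm{net}}}

\begin{document}
{\noindent\footnotesize\itshape Working Paper\hfill January 2027\par}
\vspace{0.4in}
\begin{center}
{\Large Partial Freezes and Latent Fragility in Financial Networks:\\[2pt]
What Payment Totals Can Certify\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}\begin{minipage}{0.88\textwidth}
\textit{In the strategic repayment model of El Kaissi, bank-level totals decide whether full early settlement coexists with a complete freeze. We extend the test to partial freezes. Suppose full settlement is an equilibrium. It is the only equilibrium in every network with the given totals, including networks that divide banks into proportional units, exactly when all banks satisfy a cash inequality generated by one concave function. With one function per bank, the test is exact for a given network. We also find all minimal scale-free liquidity requirements that exclude freezes using each bank's own totals and reserve parameters. If banks cannot be divided, the totals test remains sufficient and the exact question is NP-hard. For banks of comparable size and bounded reserve sensitivity, the excess cash that the test demands is a vanishing share of obligations as the system grows.}

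\medskip
{\small\textit{(JEL C72, D85, E42, G21, G28)}}

{\footnotesize\textit{Keywords:} financial networks; strategic repayment; partial freezes; liquidity requirements; unobserved exposures.}
\end{minipage}\end{center}

\section{Introduction}
A payment freeze need not involve every bank. A few institutions can stop paying because each expects the others to stop, while the rest of the system settles on time. We ask when such a freeze coexists with full settlement, and how much a supervisor must know about bilateral exposures to rule it out.

\citet{EK26a} derives a repayment rule under which a missed receipt both removes cash and raises desired reserves. The main result of that paper characterises coexistence of full payment with the profile in which \emph{all} banks pay zero. Its test, $\Gamma_0\le0$, needs only bank-level totals. One cash-rich bank, however, makes $\Gamma_0$ positive whatever happens elsewhere. In that paper's four-bank illustration, $\Gamma_0=1.5$ although a partial freeze delays 91\% of payments.

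We construct a margin that accounts for every freeze, complete or partial. It can be formed from totals, from exposures by counterparty sector or from the whole liability matrix. With the whole matrix, its sign decides exactly whether the network has a freeze. With coarser data, it is the critical cash withdrawal at which some compatible network acquires one. Compatible networks may divide a bank into units with proportional balance sheets. Proposition~\ref{prop:main} is the main result.

For totals the condition is explicit. Bank $i$ has obligations $\pb_i$, claims $\zb_i$, cash $e_i$, baseline reserve $h_i$ and reserve sensitivity $\nu_i$. Suppose full payment is an equilibrium. It is unique in every compatible network if and only if some continuous, concave, nondecreasing $f:[0,1]\to[0,1]$ with $f(1)=1$ satisfies
\begin{equation}\label{eq:test}
e_i>\pb_i-\zb_i+h_i+\max_{0\le x\le\min\{\pb_i,\zb_i\}}
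\Bigl[(1+\nu_i)\zb_i f\Bigl(\frac{x}{\zb_i}\Bigr)-\pb_i f\Bigl(\frac{x}{\pb_i}\Bigr)\Bigr]
\quad\text{for all }i.
\end{equation}
For $f\equiv1$, the right side is the upper end of El Kaissi's coexistence band. Other choices of $f$ can need far less cash. We show that this family generates all minimal scale-free liquidity requirements that exclude freezes bank by bank.

Division into units is used only for necessity. For undivided banks, deciding from totals whether some wiring has a freeze is NP-hard. If banks have comparable sizes and bounded reserve sensitivities, the test is still necessary up to any fixed tolerance, apart from a number of banks that does not grow with the system.

The closest work consists of two sequels to the original paper. \citet{EK26b} shows that the two corner tests are invariant to rewiring, bounds the least equilibrium over all wirings of a four-bank example and studies sampled networks. \citet{EK26c} designs liquidity commitments for a known network. There, uniqueness is checked by iteration, by a spectral radius when surpluses are zero, or by a linear programme for cycles with one amplifying hub. \citet{MCF22} characterise uniqueness in a known saturated network with spectral radius at most one. We impose no spectral restriction. For a known network, \citet{Pang79} gives a direct method for the underlying complementarity problem, and \citet{BHH26} compute least clearing states under monotone payment rules. For that case we add a dual certificate and claim no faster algorithm.

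\citet{GY15} bound contagion from external shocks using node-level data. \citet{ACM16} and \citet{DMPR19} obtain resilience conditions for random networks, and \citet{JP24} relate self-fulfilling defaults to cycles in a known network. Our conditions concern self-fulfilling freezes under the worst wiring.

The method has several antecedents. Adding component inequalities over an interconnection is the dissipativity argument of \citet{Willems72}, and the resulting sum resembles a separable Lyapunov function \citep{DIRR15}. Convex functions are the dual objects for averaging \citep{Strassen65}. \citet{FL83} obtain an entropy by separation from the impossibility of certain cyclic processes. Our necessity proof follows the same logic.

\section{The Model}
\subsection{Repayment and freezes}
We take the reduced form of \citet{EK26a} as given. Each bank in a finite nonempty set $\A$ has obligations $\pb_i>0$, opening cash $e_i\in\mathbb R$ and reserve parameters $h_i,\nu_i\ge0$. A \emph{network} also specifies the amounts $L_{ji}\ge0$ owed by $j$ to $i$, with $L_{ii}=0$ and $\sum_iL_{ji}\le\pb_j$. The remainder is owed to outside creditors. Claims are $\zb_i=\sum_jL_{ji}$.

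Let $y_i\in[0,1]$ be the fraction of its obligations that bank $i$ leaves unpaid at the early date. Its missed receipts are $\Delta_i(y)=\sum_jL_{ji}y_j$. It targets reserves $h_i+\nu_i\Delta_i$ and pays out any cash above the target, pro rata and up to $\pb_i$. Put
\begin{equation}\label{eq:u}
\alpha_i=1+\nu_i,\qquad b_i=e_i+\zb_i-\pb_i-h_i,\qquad
u_i(\Delta)=\frac{\alpha_i\Delta-b_i}{\pb_i}.
\end{equation}
We call $b_i$ the bank's surplus. Equilibria are the fixed points of the continuous nondecreasing map
\[
T_i(y)=\clip\bigl(u_i(\Delta_i(y))\bigr),\qquad \clip(x)=\min\{1,\max\{0,x\}\}.
\]
Full payment, $y=0$, is an equilibrium exactly when $b\ge0$. The complete freeze, $y=\one$, is an equilibrium exactly when
\[
\Gamma_0:=\max_i g_i\le0,\qquad
g_i:=1-u_i(\zb_i)=\frac{e_i-h_i-\nu_i\zb_i}{\pb_i}.
\]
These two conditions form El Kaissi's coexistence result. If $b\ge0$ and every $e_i$ is positive, the clearing vector of \citet[Theorem~2]{EN01} is unique and pays in full. Any other equilibrium is then invisible to mechanical clearing.

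A \emph{freeze} is an equilibrium in which at least one bank pays nothing. Call a profile \emph{self-sustaining} if $\max_iy_i=1$ and $y\le T(y)$. The second condition says that $y_i\le u_i(\Delta_i(y))$ whenever $y_i>0$. Standard monotonicity and scaling arguments give the following lemma.

\begin{lemma}[Multiplicity and freezes]\label{lem:basic}
A network has a freeze if and only if it has a self-sustaining profile. If $b\ge0$, it has a freeze if and only if full payment is not its only equilibrium.
\end{lemma}

\subsection{Reported exposures and compatible networks}
A partition $\Pa$ divides the banks into sectors $k=1,\dots,K$, and $k(i)$ denotes the sector of $i$. The \emph{report} of a network lists each bank's sector, its data $(\pb_i,e_i,h_i,\nu_i)$ and its claims $\zb_{ik}=\sum_{j:k(j)=k}L_{ji}$ on each sector. With one sector, the report contains only totals. With one bank per sector, it contains $L$. Every report satisfies
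\begin{equation}\label{eq:feasible}
\sum_i\zb_{ik}\le\sum_{j:k(j)=k}\pb_j\qquad\text{for all }k.
\end{equation}

\begin{definition}[Rewirings and realisations]
A \emph{rewiring} is a network on the same banks with the same report. A \emph{subdivision} replaces each bank $i$ by finitely many units with positive shares summing to one. A unit with share $\lambda$ has sector $k(i)$, sensitivity $\nu_i$ and monetary data $\lambda(\pb_i,e_i,h_i,\zb_{i1},\dots,\zb_{iK})$. A \emph{realisation} of the report is any network with these data on the units of some subdivision.
\end{definition}
Units choose payments separately and cannot owe themselves. A unit with share $\lambda$ has response $u_i(\Delta/\lambda)$. Every rewiring is a realisation.

\section{Network Equilibrium and Partial Freezes}
\subsection{A margin for all freezes}
A \emph{gauge} $f$ assigns to each sector a number $\theta_k\ge0$ and a continuous, concave, nondecreasing function $f_k:[0,\infty)\to[0,1]$ with $f_k(\theta_k)=1$. The \emph{score} of bank $i$ is
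\begin{equation}\label{eq:score}
\gamma_i(f)=\min\Bigl\{f_{k(i)}(c)-u_i\Bigl(\sum_k\zb_{ik}f_k(c_k)\Bigr):\
0\le c\le\theta_{k(i)},\ c_k\ge0,\ \sum_k\zb_{ik}c_k\le\pb_ic\Bigr\}.
\end{equation}
It uses only that bank's reported data and is unchanged when they are scaled. Define the margin
\begin{equation}\label{eq:margin}
\Gamma(\Pa)=\sup_f\,\min_i\gamma_i(f).
\end{equation}
Write $\Gt$ for the margin with one sector and $\Gn$ for the margin with one bank per sector.

A gauge puts weights on arrears. A pound owed by a bank in sector $k$, with fraction $y$ unpaid, carries the least weight $c$ for which $f_k(c)\ge y$. A bank with a positive score that receives positive weight passes on strictly less. Since all weight received has been passed on by some bank, arrears cannot sustain themselves. The main result shows that this reasoning locates the exact threshold for a freeze.

\begin{proposition}[Full payment and partial freezes]\label{prop:main}
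Fix a network and a partition $\Pa$.
\begin{enumerate}
\item If $\Gamma(\Pa)>0$, no realisation of the report has a freeze. In particular, no rewiring has one.
\item If $\Gamma(\Pa)<0$, some realisation of the report has a freeze.
\item The network itself has a freeze if and only if $\Gn\le0$.
\item If $b\ge0$, some realisation of the one-sector report has a freeze if and only if $\Gt\le0$.
\end{enumerate}
Thus full payment coexists with another equilibrium in the given network exactly when $b\ge0$ and $\Gn\le0$.
\end{proposition}
Parts (iii) and (iv) include the boundary. For intermediate partitions we do not classify the case $\Gamma(\Pa)=0$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Cash thresholds and computation}
A \emph{withdrawal} $t\in\mathbb R$ replaces every $e_i$ by $e_i-t\pb_i$.

\begin{corollary}[The margin as a cash threshold]\label{cor:cash}
The margin $\Gamma(\Pa)$ is the infimum of the withdrawals after which some realisation has a freeze. If $\Pa'$ refines $\Pa$, then
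\begin{equation}\label{eq:chain}
\min_ig_i\le\Gt\le\Gamma(\Pa)\le\Gamma(\Pa')\le\Gn\le\Gamma_0.
\end{equation}
For rational data, $\Gamma(\Pa)$ can be computed to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
\end{corollary}
Every network flagged by $\Gamma_0\le0$ is therefore flagged by each new margin. The gap $\Gn-\Gt$ is the cash per pound of obligations that knowledge of the links allows a supervisor to release.

\begin{remark}[Nonlinear reserves]
The proofs of Proposition~\ref{prop:main}(i)--(iii) use only that each $u_i$ is continuous and nondecreasing. These parts hold for every continuous nondecreasing reserve target $H_i(\Delta)$, with $u_i(\Delta)=1-(e_i+\zb_i-\Delta-H_i(\Delta))/\pb_i$ and unit responses $u_i(\Delta/\lambda)$.
\end{remark}

\section{Bank-Level Totals and Liquidity Requirements}
\subsection{Possible and unavoidable freezes}
Let $\F$ be the set of continuous, concave, nondecreasing $f:[0,1]\to[0,1]$ with $f(1)=1$, extended by the value one beyond $1$. With one sector, every gauge has the same scores as some $f\in\F$ with $\theta=1$. If $\theta>0$, rescale the argument. If $\theta=0$, take $f\equiv1$.

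Put $x=\zb_ic_1$ in \eqref{eq:score}. It is optimal to take $c=x/\pb_i$, and raising $x$ above $\zb_i$ cannot lower the objective. Hence
\begin{equation}\label{eq:W}
\gamma_i(f)=\frac{b_i-W_f(\pb_i,\zb_i,\nu_i)}{\pb_i},\qquad
W_f(p,z,\nu)=\max_{0\le x\le\min\{p,z\}}\bigl[(1+\nu)zf(x/z)-pf(x/p)\bigr].
\end{equation}
Here and in \eqref{eq:test}, $zf(x/z)$ is zero when $z=0$. If $z\ge p\ge x$, concavity gives $z[f(p/z)-f(x/z)]\ge p[1-f(x/p)]\ge0$. Therefore
\begin{equation}\label{eq:creditor}
W_f(p,z,\nu)=(1+\nu)zf(p/z)-p\qquad\text{for }z\ge p.
\end{equation}

\begin{proposition}[What totals determine]\label{prop:totals}
Consider a one-sector report with $b\ge0$.
\begin{enumerate}
\item Full payment is the only equilibrium of every realisation if and only if \eqref{eq:test} holds for some $f\in\F$.
\item Suppose $\sum_i\zb_i<\sum_i\pb_i$. Every realisation has a freeze if and only if $\Gamma_0\le0$.
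\end{enumerate}
\end{proposition}
When something is owed to outside creditors, there are thus three regimes. A freeze is impossible if $\Gt>0$ and unavoidable if $\Gamma_0\le0$. If $\Gt\le0<\Gamma_0$, some realisations have a freeze and others do not.

Since $W_f$ is convex in $f$, the cash vectors with $b\ge0$ and $\Gt>0$ form a convex set. If $\zb_i\le\pb_i$ for all banks, taking $x=\zb_i$ gives $\gamma_i(f)\le g_i$, so $\Gt=\min_ig_i$. The shape of $f$ matters once some banks are net creditors. Two closed forms are
\begin{align}
f(c)=t+(1-t)c,\ t\in[0,1]:&\qquad W_f=t\bigl[(1+\nu)z-p\bigr]+(1-t)\nu\min\{p,z\},\label{eq:affine}\\
f(c)=\sqrt c:&\qquad W_f=\sqrt{\min\{p,z\}}\,\bigl[(1+\nu)\sqrt z-\sqrt p\,\bigr]^+.\label{eq:sqrt}
\end{align}

\subsection{Minimal liquidity requirements}
A \emph{requirement} is a function $R(p,z,\nu)\ge0$, defined for $p>0$ and $z,\nu\ge0$, that is homogeneous of degree one in $(p,z)$. Bank $i$ complies if $b_i>R(\pb_i,\zb_i,\nu_i)$. The requirement is \emph{sound} if full payment is the only equilibrium of every finite network of compliant banks. It is \emph{minimal} if it is sound and no other sound requirement lies pointwise below it.

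\begin{proposition}[Classification of sound requirements]\label{prop:rules}
A requirement $R$ is sound if and only if $R\ge[W_f]^+$ for some $f\in\F$. The minimal requirements are exactly the functions $[W_f]^+$ for which $f\equiv1$ or $f\in\F$ is strictly increasing on $[0,1]$. Distinct such $f$ give distinct requirements.
\end{proposition}
The choice $f\equiv1$ gives $[(1+\nu)z-p]^+$, the width of El Kaissi's band. The choice $f(c)=c$ gives $\nu\min\{p,z\}$. Neither can be relaxed for any kind of bank without being tightened for another.

\subsection{Undivided banks}
Unless $\mathrm P=\mathrm{NP}$, no efficiently computable margin approximates the cash threshold for undivided banks in the manner of Corollary~\ref{cor:cash}.

\begin{proposition}[Hardness without subdivision]\label{prop:hard}
Given a one-sector report with integer data and $b\ge0$, it is NP-hard to decide whether some rewiring has a freeze. It is NP-hard even to distinguish this case from the case in which no rewiring has a freeze after the withdrawal $t=1$.
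\end{proposition}
The reduction uses unbounded size ratios and sensitivities. With bounded data, subdivision makes little difference in a large system.

\begin{proposition}[Approximate necessity without subdivision]\label{prop:large}
Fix positive integers $K,\kappa$ and $\varepsilon>0$. There is $N_0=N_0(K,\kappa,\varepsilon)$ with the following property. Consider any report with $K$ sectors and
\begin{equation}\label{eq:bounds}
1\le\pb_i\le\kappa,\qquad \zb_i\le\kappa,\qquad \nu_i\le\kappa,\qquad b_i\ge0\qquad\text{for all }i.
\end{equation}
If no rewiring has a freeze, some gauge has $\gamma_i(f)>-\varepsilon$ for all but at most $N_0$ banks.
\end{proposition}
The bound $N_0$ is independent of the number of banks, but we do not estimate it. To express the result in cash, let $Q$ be the infimum of total nonnegative injections after which no rewiring has a freeze. Let $Q^*$ be the corresponding infimum for $\Gamma(\Pa)>0$. Under \eqref{eq:bounds}, every gauge has $\pb_i\gamma_i(f)\ge-\kappa(1+\kappa)$. Start from any injection admissible for $Q$. Adding $\varepsilon\pb_i$ at every bank and a further $\kappa(1+\kappa)$ at each exceptional bank makes all scores positive. Hence
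\[
Q\le Q^*\le Q+\varepsilon\sum_i\pb_i+\kappa(1+\kappa)N_0.
\]
For fixed $K$ and $\kappa$, the ratio $(Q^*-Q)/\sum_i\pb_i$ tends to zero uniformly as the number of banks grows.

\section{Analytical Illustrations}
\subsection{The margin-window network}
The four-bank network of \citet{EK26a} has $\pb=(115,110,10,20)$, $\zb=(105,100,0,10)$ and $g\simeq(-0.137,-0.074,1.5,0.6)$. The cash-rich correspondent sets $\Gamma_0=1.5$. No bank is a net creditor, so $\Gt=\min_ig_i\simeq-0.137$. The totals alone therefore warn that a partial freeze is possible.

\subsection{A lender and seven borrowers}
Seven borrowers each have $(\pb,\zb,e,h,\nu)=(4,1,4,1,1)$, so $b=0$ and $g=1/2$. One lender has $(\pb,\zb,h,\nu)=(1,16,15,0)$ and cash $e>0$, so $b=e$ and $g=e-15$. Mechanical clearing uniquely pays in full, and a complete freeze is impossible.

Let the lender owe 1 to a first borrower, which owes 1 to each of four others. Each of these four owes 4 to the lender. The last two borrowers owe 1 to each other and 3 each to outside creditors. If the lender pays nothing, the first borrower leaves half of its obligations unpaid and the next four leave a quarter. The lender misses 4, which sustains its zero payment when $e\le3$.

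No wiring does worse. By \eqref{eq:sqrt}, the gauge $f(c)=(1-\eta)\sqrt c+\eta$ gives borrowers the score $\eta/2$ and the lender the score $e-3-12\eta$. For $e>3$ and small $\eta>0$, both are positive. Thus every rewiring has unique full payment exactly when $e>3$.

The contraction test of \citet{EK26a} does not give this conclusion, since the matrix $(\alpha_iL_{ji}/\pb_i)$ of the wiring above has spectral radius $4^{1/3}>1$. The constant gauge needs $e>15$. By \eqref{eq:affine}, an affine gauge needs $t>1/3$ and hence $e>5$. With lender claims $4^\ell$ and enough borrowers, the square-root, affine and constant gauges need a lender surplus above $2^\ell-1$, $(4^\ell-1)/3$ and $4^\ell-1$, respectively. Curvature can therefore save an unbounded factor.

\section{Conclusion}
Bank-level totals carry information about partial freezes as well as complete ones. When full payment is an equilibrium and banks may be divided proportionally, totals exclude every freeze exactly when one concave gauge gives all banks a positive score. Finer reports allow a separate function for each sector, and the test becomes exact for the observed network once all links are known. The boundary case for intermediate reports and a useful estimate of $N_0$ remain open.

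\clearpage
\appendix
\titleformat{\section}[block]{\normalfont\centering}{Appendix \thesection:}{0.55em}{}
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}

\subsection{Freezes and sufficiency of a gauge}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
A freeze is self-sustaining. Conversely, the iterates of $T$ from a self-sustaining profile increase to a fixed point, which has a coordinate equal to one.

Let $b\ge0$, let $y\ne0$ be an equilibrium and put $t=1/\max_iy_i\ge1$. If $y_i>0$, then $ty_i\le t\,u_i(\Delta_i(y))\le u_i(\Delta_i(ty))$. So $ty$ is self-sustaining and there is a freeze. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Choose a gauge with positive scores. A unit has the score of its bank, so it suffices to show that a network with positive scores has no freeze. Suppose $y$ is one. Define
\[
w_i=\min\{c\ge0:f_{k(i)}(c)\ge y_i\}\le\theta_{k(i)},\qquad
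x_i=\frac1{\pb_i}\sum_jL_{ji}w_j,\qquad
c_{ik}=\frac1{\zb_{ik}}\sum_{j:k(j)=k}L_{ji}w_j,
\]
with $c_{ik}=0$ if $\zb_{ik}=0$. Then $\sum_k\zb_{ik}c_{ik}=\pb_ix_i$. Jensen's inequality gives
\[
\Delta_i(y)\le\sum_jL_{ji}f_{k(j)}(w_j)\le\sum_k\zb_{ik}f_k(c_{ik}).
\]
Since $\gamma_i(f)>0$, it follows that
\begin{equation}\label{eq:strict}
y_i\le u_i(\Delta_i(y))<f_{k(i)}(x_i)\qquad\text{whenever }y_i>0\text{ and }x_i\le\theta_{k(i)}.
\end{equation}
We claim that $w_i\le x_i$, strictly if $x_i>0$. If $y_i=0$, then $w_i=0$. If $x_i>\theta_{k(i)}$, then $x_i>w_i$. In the remaining case, the claim follows from \eqref{eq:strict} and continuity of $f_{k(i)}$. On the other hand,
\[
\sum_i\pb_ix_i=\sum_jw_j\sum_iL_{ji}\le\sum_j\pb_jw_j.
\]
Hence every $x_i$ is zero. At a bank with $y_i=1$, \eqref{eq:strict} now gives $1<f_{k(i)}(0)$, a contradiction.
\end{proof}

\subsection{Constructing a freeze or a gauge}
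Let $Y\subset(0,1]$ be a finite set of levels containing $1$. An \emph{activity} $\tau=(i,y,\sigma)$ consists of a bank $i$, a level $y\in Y$ and numbers $\sigma_{kv}\ge0$, indexed by sectors $k$ and levels $v\in Y$, such that
\begin{equation}\label{eq:activity}
\sum_v\sigma_{kv}\le1\quad\text{for all }k,\qquad
y\le u_i\Bigl(\sum_k\zb_{ik}\sum_v v\,\sigma_{kv}\Bigr).
\end{equation}
Here $\sigma_{kv}$ is the share of the bank's claims on sector $k$ owed by debtors with unpaid fraction $v$. The activity's net supply of such obligations is
\[
S_{kv}(\tau)=\pb_i\one\{k=k(i),\,v=y\}-\zb_{ik}\sigma_{kv}.
\]
A \emph{plan} is a finite list of activities with weights $\lambda_\tau>0$, at least one of them at level $1$, such that $\sum_\tau\lambda_\tau S_{kv}(\tau)\ge0$ for all $k,v$.

\begin{lemma}[Plans give freezes]\label{lem:plan}
If the banks of a report admit a plan, some realisation has a freeze.
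\end{lemma}
\begin{proof}
Scale all weights by a common factor so that those of each bank sum to less than one. For each activity $\tau=(i,y,\sigma)$, create a unit of $i$ with share $\lambda_\tau$ and level $y$. The rest of each bank forms one unit with level $0$.

Give unit $\tau$ claims $\lambda_\tau\zb_{ik}\sigma_{kv}$ on the units of sector $k$ at level $v$. The plan inequalities say that these units have enough obligations. By \eqref{eq:feasible}, each sector's unassigned obligations then cover the unmet claims on it. Meet those claims in any way. Call the resulting matrix $L'$. By \eqref{eq:activity}, the levels form a self-sustaining profile for $L'$.

The diagonal of $L'$ may be nonzero. Divide every unit into two equal halves, labelled 1 and 2. For all units $j,i$, including $j=i$, let each half of $j$ owe $L'_{ji}/2$ to the half of $i$ with the other label. This is a realisation, and the same levels remain self-sustaining. Apply Lemma~\ref{lem:basic}.
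\end{proof}

The next lemma applies to any finite list of bank data. It does not use \eqref{eq:feasible}.

\begin{lemma}[A plan or a gauge]\label{lem:alt}
Let $m$ be a positive integer and $Y=\{1/m,2/m,\dots,1\}$. If there is no plan on $Y$, some gauge has $\gamma_i(f)\ge-1/m$ for all $i$. If there is a plan on $Y$ and the data are rational, there is one with integer weights.
\end{lemma}
\begin{proof}
For fixed $(i,y)$, the solutions $\sigma$ of \eqref{eq:activity} form a polytope, possibly empty. Net supply is affine in $\sigma$. A plan therefore exists if and only if the system
\[
\lambda\ge0,\qquad \sum_\tau\lambda_\tau S(\tau)\ge0,\qquad
\sum_{\tau\text{ at level }1}\lambda_\tau\ge1
\]
is solvable, where $\tau$ runs over the finitely many activities whose $\sigma$ is a vertex. With rational data, a solvable system has a rational solution, and clearing denominators gives integer weights.

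Suppose there is no solution. Farkas' lemma gives numbers $\pi_{kv}\ge0$ such that
\begin{equation}\label{eq:farkas}
\pb_i\pi_{k(i),y}+\one\{y=1\}\le\sum_k\zb_{ik}\sum_v\pi_{kv}\sigma_{kv}
\end{equation}
for every vertex activity, and hence for every activity. Put $\theta_k=\pi_{k,1}$ and
\[
f_k(c)=\max\Bigl\{\sum_vv\sigma_v:\ \sigma\ge0,\ \sum_v\sigma_v\le1,\ \sum_v\pi_{kv}\sigma_v\le c\Bigr\}.
\]
As the value of a feasible bounded linear programme, $f_k$ is continuous, concave and nondecreasing on $[0,\infty)$. It takes values in $[0,1]$, and $f_k(\theta_k)=1$.

Fix $i$ and a feasible point $(c,c_1,\dots,c_K)$ in \eqref{eq:score}. Let $U=u_i(\sum_k\zb_{ik}f_k(c_k))$. If $U<1/m$, then $f_{k(i)}(c)-U\ge-1/m$. Otherwise let $y$ be the largest level not exceeding $U$, and let $(\sigma_{kv})_v$ attain $f_k(c_k)$ for each $k$. Then $(i,y,\sigma)$ is an activity, so \eqref{eq:farkas} gives
\[
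\pb_i\pi_{k(i),y}+\one\{y=1\}\le\sum_k\zb_{ik}c_k\le\pb_ic\le\pb_i\pi_{k(i),1}.
\]
This excludes $y=1$, so $U<y+1/m$. It also gives $\pi_{k(i),y}\le c$, so $f_{k(i)}(c)\ge y>U-1/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii) and (iii)]
If $\Gamma(\Pa)<0$, choose $m$ with $\Gamma(\Pa)<-1/m$. Lemma~\ref{lem:alt} gives a plan, and Lemma~\ref{lem:plan} proves (ii).

For (iii), a freeze implies $\Gn\le0$ by (i). Conversely, let $\Gn\le0$. A withdrawal $t$ adds $t$ to every $u_i$ and subtracts $t$ from every score. By (ii), after any withdrawal $t>0$ some realisation of the bank-by-bank report has a freeze. Let $y_i^t$ be the largest unpaid fraction among the units of $i$ in that freeze. A unit of $i$ with share $\lambda$ holds claims $\lambda L_{ji}$ on the units of $j$, so it misses at most $\lambda\Delta_i(y^t)$. Thus
\[
y_i^t\le\clip\bigl(u_i(\Delta_i(y^t))+t\bigr),\qquad\max_iy_i^t=1.
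\]
Any limit point as $t\downarrow0$ is self-sustaining in the original network. Lemma~\ref{lem:basic} gives (iii) and the last sentence of the proposition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cash}]
After a withdrawal $t$ the margin is $\Gamma(\Pa)-t$. Parts (i) and (ii) of Proposition~\ref{prop:main} give the first claim. A realisation for $\Pa'$ is also one for $\Pa$, which gives the middle inequalities in \eqref{eq:chain}. The gauge $f_k\equiv1$ has scores $g_i$, which gives the first. The withdrawal $\Gamma_0$ makes $y=\one$ an equilibrium, which gives the last.

Activities with the same $(i,y)$ can be merged by averaging. Existence of a plan on the grid of Lemma~\ref{lem:alt} is then a linear feasibility problem in the weights $\lambda_{iy}$ and the products $\lambda_{iy}\sigma^{iy}_{kv}$. It has $O(|\A|Km^2)$ variables and constraints. If it is feasible after withdrawal $t$, then $\Gamma(\Pa)\le t$ by Lemma~\ref{lem:plan}. If not, $\Gamma(\Pa)\ge t-1/m$ by Lemma~\ref{lem:alt}. Take $m=\lceil2/\varepsilon\rceil$ and bisect $[\min_ig_i,\Gamma_0]$ down to length $\varepsilon/2$.
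\end{proof}

\subsection{The exact boundary for totals}
\begin{proof}[Proof of Proposition~\ref{prop:main}(iv)]
Let $b\ge0$ and suppose no realisation has a freeze. In view of (i), it suffices to find $f\in\F$ with positive scores.

\emph{Step 1: a gauge built from chains.} Let $\mathcal C$ be the smallest set of pairs $(c,y)$ that contains $(1,1)$ and is closed under the maps
\begin{equation}\label{eq:step}
(c,y)\longmapsto\bigl(c\,\zb_j/\pb_j,\ u_j(\zb_jy)\bigr)\qquad\text{for banks $j$ with }g_j>0,
\end{equation}
applied whenever the new second coordinate is positive. Positivity forces $\zb_j>0$, so $c>0$ throughout $\mathcal C$. Since $b_j\ge0$, we have $u_j(\zb_jy)\le(1-g_j)y$ for $0<y\le1$. Hence $y\le1$ on $\mathcal C$, and for each $\delta>0$ only finitely many points have $y\ge\delta$. For $c\ge0$ define
\[
f^*(c)=\sup\Bigl\{\sum_r\sigma_ry_r:\ (c_r,y_r)\in\mathcal C,\ \sigma_r\ge0,\ \sum_r\sigma_r\le1,\ \sum_r\sigma_rc_r\le c\Bigr\},
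\]
where the sums are finite. Restricting to points with $y\ge\delta$ gives a finite linear programme and changes the value by at most $\delta$. So $f^*$ is a uniform limit of continuous, concave, nondecreasing functions. Also $0\le f^*\le1=f^*(1)$, so $f^*\in\F$.

The supremum is attained. Weight $\sigma_r$ on a point with $c_r>y_r$ can be replaced by weight $\sigma_ry_r$ on $(1,1)$. The points of $\mathcal C$ with $c\le y$, together with the origin, form a compact set, because they can accumulate only at the origin. The convex hull of this set is compact. The value $f^*(c)$ is the largest second coordinate among its points with first coordinate at most $c$.

\emph{Step 2: if $g_j>0$, then $\gamma_j(f^*)\ge0$.} For $\zb_j=0$, this follows from \eqref{eq:W} and $b_j\ge0$. Otherwise fix $0\le x\le\min\{\pb_j,\zb_j\}$ and let $\sigma$ attain $f^*(x/\zb_j)$. Since $b_j\ge0$ and $\sum_r\sigma_r\le1$,
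\[
u_j\bigl(\zb_jf^*(x/\zb_j)\bigr)\le\sum_r\sigma_r\bigl[u_j(\zb_jy_r)\bigr]^+\le f^*(x/\pb_j).
\]
For the last inequality, apply \eqref{eq:step} to the points with $u_j(\zb_jy_r)>0$. Their images lie in $\mathcal C$, and the $\sigma$-weighted sum of their first coordinates is at most $x/\pb_j$.

\emph{Step 3: if $g_i\le0$, then $\gamma_i(f^*)>0$.} Here $u_i(\zb_i)\ge1$, so $\zb_i>0$. We first show that
\begin{equation}\label{eq:nochain}
u_i\bigl(\zb_if^*(\pb_i/\zb_i)\bigr)<1.
\end{equation}
Suppose not, and let positive weights $\sigma_r$ attain $f^*(\pb_i/\zb_i)$. Bank $i$ then has an activity at level $1$ that places the share $\sigma_r$ of its claims at level $y_r$. Give it weight one.

For each $r$, choose a sequence $(1,1)=(c^0,y^0),\dots,(c^\ell,y^\ell)=(c_r,y_r)$ generated in \eqref{eq:step} by banks $j_1,\dots,j_\ell$. For $q=1,\dots,\ell$, add the activity of $j_q$ at level $y^q$ with all its claims at level $y^{q-1}$. Give it weight $\zb_i\sigma_rc_r/(\pb_{j_q}c^q)$. It supplies $\zb_i\sigma_rc_r/c^q$ at level $y^q$ and uses $\zb_i\sigma_rc_r/c^{q-1}$ at level $y^{q-1}$.

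These amounts telescope. The sequence delivers $\zb_i\sigma_r$ at level $y_r$, as bank $i$ requires, and uses $\zb_i\sigma_rc_r$ at level $1$. If $\ell=0$, bank $i$ uses that amount directly. Total use at level $1$ is $\zb_i\sum_r\sigma_rc_r\le\pb_i$, which bank $i$ supplies. We have a plan, and Lemma~\ref{lem:plan} gives a freeze. This contradiction proves \eqref{eq:nochain}.

Since $u_i(\zb_i)\ge1$, \eqref{eq:nochain} forces $\pb_i<\zb_i$. By \eqref{eq:creditor}, $\gamma_i(f^*)=1-u_i(\zb_if^*(\pb_i/\zb_i))>0$.

\emph{Step 4: making all scores positive.} For $0<\eta<1$, the function $f=(1-\eta)f^*+\eta$ lies in $\F$. By \eqref{eq:W}, $\gamma_i(f)=(1-\eta)\gamma_i(f^*)+\eta g_i$. Steps 2 and 3 make every score positive for small $\eta$.
\end{proof}

\subsection{Unavoidable freezes and minimal requirements}
\begin{lemma}[Completing a wiring]\label{lem:complete}
Suppose the members $j$ of a sector have unassigned obligations $O_j$ with total $O$, and banks $i$ have unmet claims $D_i$ on the sector. If $\sum_iD_i\le O$ and $O_j+D_j\le O$ for every member $j$, the claims can be met with no bank owing itself.
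\end{lemma}
\begin{proof}
By the supply--demand theorem \citep{Gale57}, it suffices that each set of creditors demands at most the total supply of the debtors allowed to serve at least one of them. A single member $j$ can draw on $O-O_j$. Every other nonempty set can draw on $O$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:totals}]
Part (i) combines Proposition~\ref{prop:main}(iv), Lemma~\ref{lem:basic} and \eqref{eq:W}. For (ii), if $\Gamma_0\le0$, then $y=\one$ is an equilibrium of every realisation.

Suppose instead that $g_1>0$. Divide each bank into $N\ge2$ equal units, and rescale money so that each unit has its bank's data. Put $r_i=[\zb_i-b_i/\alpha_i]^+\le\zb_i$. Then $\alpha_i(\zb_i-r_i)\le b_i$, so a unit of $i$ that is owed $r_i$ by full payers also pays in full. From $g_1>0$ we get $\alpha_1r_1<\pb_1$.

Arrange the units of bank 1 in a cycle, each owing $r_1$ to the next. However the wiring is completed, the largest unpaid fraction $\hat y$ on this cycle in any equilibrium satisfies $\hat y\le\alpha_1r_1\hat y/\pb_1$. Hence $\hat y=0$.

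Add the other units in $N$ rounds, with one unit of each other bank per round. Give each new unit of $i$ claims $r_i$ on the units present before that round. After $q$ rounds, the unassigned obligations of the units present total
\[
N(\pb_1-r_1)+q\sum_{i\ne1}(\pb_i-r_i)\ge N\eta,\qquad
\eta=\min\Bigl\{\pb_1-r_1,\ \sum_i(\pb_i-\zb_i)\Bigr\}>0.
\]
The inequality holds at $q=0$ and $q=N$, and the left side is affine in $q$. Choose $N$ with $N\eta\ge\sum_i(\pb_i+\zb_i)$. Every round is then feasible, and Lemma~\ref{lem:complete} completes the wiring. By induction on the rounds, all units pay in full in every equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
If $R\ge[W_f]^+$, compliant banks have positive surpluses and scores. Proposition~\ref{prop:main}(i) and Lemma~\ref{lem:basic} show that $R$ is sound.

Conversely, let $R$ be sound. Take $\varepsilon>0$ and finitely many triples $(p,z,\nu)$. Form a network with one bank of surplus $R(p,z,\nu)+\varepsilon$ for each triple, and one further compliant bank that has no claims and owes all of theirs. By homogeneity, every unit of every realisation complies. Proposition~\ref{prop:totals}(i) gives $f\in\F$ with $W_f<R+\varepsilon$ at these triples.

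The concave nondecreasing functions $f:[0,1]\to[0,1]$ with $f(1)=1$ form a compact set in the product topology. Define $W_f$ on this set by a supremum. Each condition $W_f(p,z,\nu)\le R(p,z,\nu)+\varepsilon$ is closed, and we have shown that any finitely many can be met together. Hence some such $f$ has $W_f\le R$ everywhere. This function is continuous on $(0,1]$. Reset $f(0)$ to $f(0+)$. The inequalities at $x=0$ follow by taking limits when $z>0$, and from $R\ge0$ when $z=0$. Thus $f\in\F$ and $R\ge[W_f]^+$.

It follows that every minimal requirement has the form $[W_f]^+$, and that minimality need only be tested within this family. Let $\theta(f)=\min\{c:f(c)=1\}$. Then $\theta(f)=0$ exactly when $f\equiv1$. By concavity, $\theta(f)=1$ exactly when $f$ is strictly increasing on $[0,1]$. For $0<c\le1$,
\begin{equation}\label{eq:recover}
W_f(c,1,0)=f(c)-c\ge0,\qquad
\lim_{\nu\to\infty}\bigl[W_f(1,c,\nu)-(1+\nu)c\bigr]=-f(\theta(f)c).
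\end{equation}
The first identity is \eqref{eq:creditor}, and it shows that distinct $f$ give distinct requirements. In the second, the bracket equals
\[
\max_{0\le v\le1}\bigl[-(1+\nu)c\,(1-f(v))-f(vc)\bigr].
\]
Taking $v=\theta(f)$ gives the lower bound. The upper bound holds in the limit because maximisers accumulate only in $[\theta(f),1]$.

Suppose $[W_{\tilde f}]^+\le[W_f]^+$. By \eqref{eq:recover}, $\tilde f\le f$ and
$\tilde f(c)\ge\tilde f(\theta(\tilde f)c)\ge f(\theta(f)c)$ for $0<c\le1$. If $\theta(f)\in\{0,1\}$, the last term is $f(c)$. Then $\tilde f=f$, and $[W_f]^+$ is minimal.

If $0<\theta(f)<1$, put $\tilde f(c)=f(\theta(f)c)$. Then $\tilde f\in\F$ and $\tilde f\ne f$. Also $W_{\tilde f}\le W_f$, because the substitution only shortens the range of $x$ in \eqref{eq:W}. So $[W_f]^+$ is not minimal.
\end{proof}

\subsection{Undivided banks}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
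Subset Sum asks, for positive integers $w_1,\dots,w_n,B$, whether some $J\subseteq\{1,\dots,n\}$ has $w(J):=\sum_{j\in J}w_j=B$. It is NP-complete \citep{Karp72}. Let $w=\sum_jw_j$.

Bank $0$ has $(\pb_0,\zb_0)=(2B,B)$, and bank $j$ has $(\pb_j,\zb_j)=(w_j,2w_j)$. These banks have $\alpha_i=\alpha=2(2B+w)+1$ and $b_i=\alpha\zb_i-\pb_i\ge0$. A further bank $*$ has $\zb_*=\nu_*=0$ and $\pb_*=b_*=B+2w$. Take every $h_i=1$ and define $e_i$ from \eqref{eq:u}. These are the totals of the network in which bank $*$ owes all claims.

Suppose $w(J)=B$. For each $j\in J$, let bank $0$ owe $2w_j$ to $j$ and let $j$ owe $w_j$ to bank $0$. Let bank $*$ owe the remaining claims. The indicator of $J\cup\{0\}$ is self-sustaining, so this rewiring has a freeze.

Conversely, suppose some rewiring has a freeze $y$ after a withdrawal $t\in\{0,1\}$. Bank $*$ pays in full. Let $I=\{i:y_i>0\}$ and $J=I\setminus\{0\}$. Each $i\in I$ has $\Delta_i>\zb_i-2\pb_i/\alpha$, and $\sum_{i\in I}2\pb_i/\alpha<1$. Since $\sum_{i\in I}\Delta_i\le\sum_{i\in I}\pb_i$, integrality gives $\sum_{i\in I}\zb_i\le\sum_{i\in I}\pb_i$. As $I$ is nonempty, this forces $0\in I$ and $w(J)\le B$. Bank $0$ cannot owe itself, so $w(J)\ge\Delta_0>B-1$. Hence $w(J)=B$.
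\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
A bank with $b_i>\kappa(1+\kappa)$ has $u_i(\zb_i)<0$, and so has a positive score under every gauge. We classify the other banks into types. Let $\delta=1/m$, with the integer $m$ chosen below. Round $\pb_i$, $\zb_{ik}$ and $\alpha_i$ down, and round $b_i+\delta$ up, to multiples of $\delta$. Denote the results by $p'$, $z'_k$, $\alpha'$ and $b'$. These numbers and the sector form the bank's \emph{type}. The number $N_1$ of possible types depends only on $K,\kappa,m$.

For each set of types that admits a plan on the grid of Lemma~\ref{lem:alt}, fix one with integer weights. Let $N_2$ bound the total weights of these finitely many plans. Call a type \emph{common} if at least $2N_2+2\kappa$ banks have it. At most $N_0=N_1(2N_2+2\kappa)$ banks have a type that is not common.

\emph{The common types admit no plan on the grid.} Suppose they do, and take the fixed integer plan. Create $\lambda_\tau$ slots for each activity $\tau$. Assign liabilities among the slots so that each owes at most its $p'$ and holds claims $z'_k\sigma_{kv}$ on slots of sector $k$ at level $v$. Fill each slot with two banks of its type, labelled 1 and 2, using no bank twice. Each chosen bank owes its slot's liabilities to the banks with the other label in the creditor slots. No bank owes itself, and no reported obligation or claim is exceeded.

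Give chosen banks the levels of their slots, and give all other banks level zero. A chosen bank $i$ at level $y$ misses at least the amount $\Delta'$ specified by its activity. Hence
\[
\alpha_i\Delta_i-b_i\ge\alpha'\Delta'-b'+\delta\ge p'y+\delta\ge\pb_iy,
\]
and the profile is self-sustaining in any completion of the wiring.

In a sector with no chosen bank, no obligation has been assigned, and we keep its members' original liabilities. A sector with a chosen bank has at least $2\kappa$ unchosen members. Its unassigned obligations therefore satisfy $O\ge2\kappa\ge O_j+D_j$, and by \eqref{eq:feasible} they cover the unmet claims. Lemma~\ref{lem:complete} completes the wiring. This rewiring has a freeze, contrary to assumption.

\emph{Passing from types to banks.} By Lemma~\ref{lem:alt}, some gauge gives every common type a score of at least $-\delta$. If no type is common, take any gauge. Let bank $i$ have a common type, and let $(c,c_1,\dots,c_K)$ be feasible for $i$ in \eqref{eq:score}. Since $p'\ge(1-\delta)\pb_i$ and $z'_k\le\zb_{ik}$, the point $(c,(1-\delta)c_1,\dots,(1-\delta)c_K)$ is feasible for its type. Concavity and $f_k(0)\ge0$ give $f_k((1-\delta)c_k)\ge(1-\delta)f_k(c_k)$. Therefore
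\[
0\le\sum_k\zb_{ik}f_k(c_k)-\sum_kz'_kf_k\bigl((1-\delta)c_k\bigr)\le(K+\kappa)\delta.
\]
The function $(\alpha\Delta-b)/p$ is Lipschitz in $(\alpha,\Delta,b,p)$ on bounded sets with $p\ge1$. Rounding changes each of $\alpha$, $b$ and $p$ by at most $2\delta$. It follows that $\gamma_i(f)\ge-C\delta$ for a constant $C$ depending only on $K$ and $\kappa$. Choose $m>C/\varepsilon$.
\end{proof}

\end{document}
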